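# Approximating Nonnegative Matrix Products Faster than the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Lewis used random walks to estimate a product of $k$ nonnegative matrices of dimension at most $n$ and total size $N$. For an error of $\epsilon$ times the row sum in every entry, their algorithm takes time $\tilde O(N+kn\epsilon^{-2})$. We lower the exponent of $1/\epsilon$ from $2$ to nearly $6/5$. For fixed $k$ and $\eta>0$, we obtain the same accuracy in time $\tilde O(N+n\kappa^{2/5}\epsilon^{-6/5-\eta})$ on all columns whose *load* is at most $\kappa$. The loads sum to $O(n)$ on every input, and each is $O(1)$ when the factors are doubly stochastic. With no condition on the loads, we improve the accuracy attainable in almost quadratic time from $n^{-1/2}$ to $n^{-3/4}$. For online queries after linear preprocessing, and bounded loads, we obtain the exponent $4/3$ and show that it is optimal for inverted-file methods.

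## 1. Introduction

We give a randomized algorithm that estimates a product of nonnegative matrices, and whose error falls faster with the running time than the error of independent sampling. Our starting point is the random walk algorithm of Cohen and Lewis [5]. With $S$ operations per row and factor, its error is of order $S^{-1/2}$ times the row sum. For a fixed number of factors, our error is of order nearly $S^{-5/6}$ in every column that does not attract much more than its share of the walks.

The application in [5] is retrieval. Rows correspond to queries, columns to stored instances, and the large entries are the ones of interest. These are also the entries on which sampling makes its largest absolute errors. We use the fact that when a large entry is a sum of many small terms, each term identifies a small submatrix containing the entry. A random choice of such submatrices covers all these entries, and each submatrix can be evaluated with fast matrix multiplication.

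### Bounds for the whole product.

Let $\mathbf A_1,\ldots,\mathbf A_k$ be nonnegative matrices with all dimensions at most $n$. Let $\mathbf A$ be their product and $M_i$ the sum of its $i$th row. We write $|\mathbf B|$ for the number of nonzeros of $\mathbf B$, and $N$ for the total number of nonzeros, rows and columns of the factors. We seek estimates with

$$|[\hat{\mathbf A}]_{ij}-[\mathbf A]_{ij}|\le\epsilon M_i. \tag{1}$$

Cohen and Lewis represent the product by a layered graph, on which a walk from row $i$ ends at column $j$ with probability $[\mathbf A]_{ij}/M_i$. Their Proposition 2.4, applied after scaling the rows, gives (1) in time $O(N+kn\epsilon^{-2}\log n)$.

Suppose that one walk is started at every node of this graph. We call the expected number of walks that end at column $j$ its *load* $\kappa_j$. The loads sum to at most $(k+1)n$, so at most $(k+1)n/\kappa$ of them exceed $\kappa$. If the factors are doubly stochastic, every load is $k+1$. For $k$ steps of the walk on an undirected graph, $\kappa_j$ is at most $(k+1)\deg(j)/\deg_{\min}$.

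Our main result (Proposition 2.6) is that for any $\kappa\ge1$ and fixed $\eta>0$, the guarantee (1) can be met with high probability, on all columns of load at most $\kappa$, in time

$$\tilde O\left(N+kn\,\kappa^{2/5}(k/\epsilon)^{6/5+\eta}\right). \tag{2}$$

For fixed $k$, this improves the sampling cost $n\epsilon^{-2}$ whenever $\kappa$ is polynomially smaller than $\epsilon^{-2}$. It also implies a statement about every column of every input: time $\tilde O(N+n\epsilon^{-6/5-\eta})$ suffices for error $\epsilon\kappa_j^{1/3}M_i$ in entry $(i,j)$.

For dense inputs we have a second bound, which does not involve loads. All entries can be estimated as in (1) in time

$$\tilde O\left(k\,(n^{2+\eta}+n^{1/2}\epsilon^{-2})\right). \tag{3}$$

Thus almost quadratic time per factor suffices for $\epsilon=n^{-3/4}$.

### Online queries.

When query vectors $\mathbf q$ arrive one at a time, Cohen and Lewis preprocess the factors in linear time. They then estimate, to relative error $\epsilon$, all entries of $\mathbf q^T\mathbf A$ that hold at least a fraction $p$ of its sum. Their query time is $O(|\mathbf q|+kp^{-1}\epsilon^{-2}\log n)$. With linear preprocessing, and on columns of load at most $\kappa$, we obtain expected query time

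$$O\left(|\mathbf q|+k\min\{p^{-1}\epsilon^{-2},\ \kappa^{2/3}(p\epsilon)^{-4/3}\}\log n\right). \tag{4}$$

### Relation to earlier work.

Apers, Cornelissen and Wang [2] sharpened the analysis of [5]. Their bound for additive error $\alpha$ is $\tilde O(N+k\alpha^{-2}\max_{ij}[\mathbf A]_{ij}\sum_iM_i)$, which is still quadratic in $1/\alpha$. They also gave a quantum algorithm whose dependence on $1/\alpha$ is linear.

Wang et al. [15] estimate the personalized PageRank matrix of a graph with $m$ edges in time $\tilde O(\sqrt{nm}/\epsilon)$. If their method is carried over to a fixed number of doubly stochastic factors, where entries much smaller than $\epsilon$ can be discarded, the resulting bound is $\tilde O(N+n\epsilon^{-3/2})$. Pagh [10] and Bringmann, Fischer and Nakos [3] recover the largest entries of a product by sketching.

The table compares worst-case bounds for a fixed number of $n\times n$ doubly stochastic factors. It omits the time to read the input, logarithmic factors, and arbitrarily small terms in exponents. Here $\mathrm{MM}$ is the cost of a dense product of the given shape, and the bound of [3] is evaluated with the current rectangular exponents.

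| Method | Time for error $\epsilon$ |
|---|---|
| Random walks [5, 2] | $n\epsilon^{-2}$ |
| Randomized backward search [15], adapted | $n\epsilon^{-3/2}$ |
| Robust sparse multiplication [3] | $(n/\epsilon)^{4/3}$ or $\mathrm{MM}(n,n,1/\epsilon)$ |
| Exact multiplication [9] | $n^{9/4}$ |
| **This paper** | $n\epsilon^{-6/5}$ |
| Quantum algorithm [2] | $n\epsilon^{-1}$ |

Our bound is polynomially below the other classical ones throughout $n^{-1}\le\epsilon\le n^{-\Omega(1)}$. The product can have $\Omega(n/\epsilon)$ entries larger than $\epsilon$, so the exponent cannot be less than $1$. For general dense stochastic factors, the classical bounds above reach only $\epsilon=n^{-1/2}$ in almost quadratic time, compared with $n^{-3/4}$ in (3).

Several of our ingredients are known:

- Sampling the inner index of a product is due to Drineas, Kannan and Mahoney [6].
- Separating heavy from light inner indices follows Yuster and Zwick [17].
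- Treating pairs with many witnesses through a random hitting set appears in, among other places, Chan, Vassilevska Williams and Xu [4]. Abboud et al. [1] apply fast multiplication to dense pieces found in neighborhoods.
- Tětek [13] combines sampling with fast multiplication to estimate a single triangle count.

Our contribution is to couple the sampling rate with the hitting set so that their costs offset each other at every scale, and to carry the resulting entrywise bound through a chain of arbitrary nonnegative factors. The sampling process behind (4) is due to Shiraga [12], whose bounds depend on the degrees or on the smallest transition probability. Ours depends on neither.

Section 2 proves the main result. Section 3 treats dense products, Section 4 online queries, and Section 5 real-valued factors.

## 2. The covering method for nonnegative products

We charge unit cost for real arithmetic and for drawing a uniform random number. Throughout, $0<\epsilon<1$, and $\eta>0$ is an arbitrary constant. The notation $\tilde O$ hides powers of $\log(nk/\epsilon)$. *With high probability* means with failure probability at most $(nk/\epsilon)^{-c}$, for any prescribed constant $c$.

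### Transition probabilities and loads.

We use the normalization of [5]. Let $W^{k+1}=\mathbf 1$ and $W^t=\mathbf A_tW^{t+1}$, so that $W^1_i=M_i$. The indices of $W^t$ are the nodes of layer $t$. Nodes with $W^t_u=0$ contribute nothing and are deleted. The matrices

$$[\mathbf P_t]_{uv}=[\mathbf A_t]_{uv}W^{t+1}_v/W^t_u$$

have row sums $1$. Put $\mathbf Y_t=\mathbf P_t\cdots\mathbf P_k$ and $\mathbf Y_{k+1}=\mathbf I$. Then

$$[\mathbf A]_{ij}=M_i[\mathbf Y_1]_{ij},\qquad \kappa_j=\sum_{t=1}^{k+1}\sum_u[\mathbf Y_t]_{uj}.$$

The vector of loads is the last term of the recurrence $\ell^1=\mathbf 1$, $\ell^{t+1}=\mathbf 1+\mathbf P_t^T\ell^t$. Hence the matrices $\mathbf P_t$ and the loads are computed in $O(N)$ time.

### Rectangular multiplication.

Let $\omega(\xi_1,\xi_2,\xi_3)$ be the exponent of multiplying an $H^{\xi_1}\times H^{\xi_2}$ matrix by an $H^{\xi_2}\times H^{\xi_3}$ matrix. This function is symmetric and convex [8]. Fix $\mu\in[1/2,1)$ such that

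$$\omega(1,\mu,1)\le1+2\mu,\qquad\text{and put}\qquad\sigma=\frac{2(1+\mu)}{2+\mu}.$$

Uznański [14], extending [9], proved that $\omega(1,1/2,1)=2$ in characteristic zero. We may therefore take $\mu=1/2$ and $\sigma=6/5$. The earlier bounds of Le Gall and Urrutia [7] already allow $\mu=0.53$, which gives $\sigma<1.21$.

**Proposition 2.1** *If $x_1,x_2,x_3=O(H)$ are positive integers with $x_1x_2x_3=O(H^{2+\mu})$, then $\mathrm{MM}(x_1,x_2,x_3)=O(H^{1+2\mu+\eta})$.*

**Proof:** After enlarging $H$ by a constant factor, we can choose $\xi_s\le1$ with $x_s\le H^{\xi_s}$ and $\xi_1+\xi_2+\xi_3=2+\mu$. The vector $\xi$ is the convex combination of $(\mu,1,1)$, $(1,\mu,1)$ and $(1,1,\mu)$ with weights $(1-\xi_s)/(1-\mu)$. Hence $\omega(\xi)\le1+2\mu$.

Rounding each $\xi_s$ up to a multiple of $\eta/6$ raises the exponent by at most $\eta/2$. It leaves finitely many shapes, so the hidden constant is uniform. ∎

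### 2.1. The algorithm

The core of the method estimates a product of two matrices with bounded numbers of nonzeros in their rows and columns. The general problem is reduced to this one in Subsection 2.4.

Let $\kappa\ge1$ and $\delta>0$ satisfy $\kappa\delta^2\le1$, and let $a,b$ be positive integers. The input consists of matrices $\mathbf U,\mathbf V$ with dimensions at most $n$ and entries in $[0,1]$, such that:

- every row and every column of $\mathbf U$ has at most $2a$ nonzeros;
- every row of $\mathbf V$ has at most $2b$ nonzeros, and every column has at most $2\kappa b$.

The goal is to estimate every entry of $\mathbf{UV}$ to within $\Delta=\delta ab$.

A *wedge* is a triple $(i,t,j)$ with $[\mathbf U]_{it}[\mathbf V]_{tj}>0$. We then call $t$ a *witness* of $(i,j)$. An inner index lies in at most $4ab$ wedges, and the number $w_{ij}$ of witnesses of a pair is at most $2\min\{a,\kappa b\}$.

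Let $L=C\log(nk/\delta)$ for a sufficiently large constant $C$, and define

$$H=(\kappa\delta^2)^{-1/(2+\mu)},\qquad S=\kappa H^{1+\mu}=\kappa^{1-\sigma/2}\delta^{-\sigma},\qquad\gamma_0=\frac{ab}{H}.$$

The quantity $S$ will be the work per index, up to small factors. We have

$$1\le H\le S,\qquad SH=\delta^{-2},\qquad\Delta\le\gamma_0, \tag{5}$$

where the last inequality follows from $(\delta H)^2=H/S\le1$.

A *level* is one of the numbers $\gamma=\gamma_0,2\gamma_0,4\gamma_0,\ldots$. For each level used, we draw a set $R_\gamma$ that contains every inner index independently with probability

$$\rho_\gamma=\min\left\{1,\frac{L\gamma}{\Delta^2}\right\}\le\frac{L\gamma SH}{(ab)^2}. \tag{6}$$

This set defines the unbiased estimate

$$[\mathbf E_\gamma]_{ij}=\frac1{\rho_\gamma}\sum_{t\in R_\gamma}[\mathbf U]_{it}[\mathbf V]_{tj}.$$

Higher levels are more accurate and more expensive. We compute the lowest level in full, and the others only on selected submatrices.

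**Algorithm 2.2** [Estimate $\mathbf{UV}$]

1. If $ab\le S$, compute $\mathbf{UV}$ by enumerating all wedges, and stop.
2. Compute $\mathbf E_{\gamma_0}$ by enumerating the wedges through $R_{\gamma_0}$. Store it, in sparse form, as the current answer.
3. For each level $\gamma\le2\min\{a,\kappa b\}$, in increasing order, make copies of $\mathbf U$ and $\mathbf V$ restricted to the inner indices in $R_\gamma$. Select each inner index as a *center* with probability $\min\{1,L/\gamma\}$, independently of all other choices. For each center $z$, let
$$I_z=\{i:[\mathbf U]_{iz}>0\},\qquad J_z=\{j:[\mathbf V]_{zj}>0\},$$
and overwrite the current answer on $I_z\times J_z$ by $\mathbf E_\gamma$, computed as follows.
   - (a) Read the rows $I_z$ and the columns $J_z$ of the restricted copies. Call $t\in R_\gamma$ *heavy* if row $t$ of $\mathbf V$ has more than $y=4b^2/H$ nonzeros in $J_z$, and *light* otherwise.
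   - (b) Enumerate the wedges from $I_z$ to $J_z$ through light indices.
   - (c) Add the contribution of the heavy indices by one dense matrix product, and divide by $\rho_\gamma$.

The submatrices of one level may overlap. They agree where they do, since $\mathbf E_\gamma$ does not depend on the center.

### 2.2. Example

Let $\kappa=1$ and $a=b=d=\delta^{-2/3}$. Let $\mathbf U$ and $\mathbf V$ be block diagonal, with random $0/1$ blocks of order $d$. A pair inside a block has about $d/4$ witnesses, and the permitted error is $\Delta=\sqrt d$.

Sampling achieves this error only if it retains a constant fraction of the witnesses. Sampling and full enumeration therefore both cost about $nd^2=n\delta^{-4/3}$. At a level $\gamma$ a little below $d/4$, Algorithm 2.2 selects $O(L)$ centers in each block, and their submatrices cover the block. The block is then evaluated by $O(L)$ dense products of order at most $d$.

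In general there are no blocks, and the witnesses of the pairs in $I_z\times J_z$ may be widely scattered. The threshold $y$ accounts for this.

### 2.3. Correctness and running time

**Proposition 2.3** *With high probability, Algorithm 2.2 estimates every entry of $\mathbf{UV}$ to within $\Delta$.*

**Proof:** Assume $ab>S$, since otherwise the answer is exact. Consider a level $\gamma$ and a pair with $w_{ij}\le2\gamma$. If $\rho_\gamma=1$, then $[\mathbf E_\gamma]_{ij}$ is exact. Otherwise it is a sum of independent terms in $[0,1/\rho_\gamma]$, with total variance at most $2\gamma/\rho_\gamma$. Bernstein's inequality and $\Delta\le\gamma$ give

$$\mathrm{Prob}\{|[\mathbf E_\gamma]_{ij}-[\mathbf{UV}]_{ij}|>\Delta\}\le2\exp\left(-\frac{\rho_\gamma\Delta^2}{4\gamma+2\Delta/3}\right)\le2e^{-L/5}.$$

Next consider a level $\gamma$ and a pair with $w_{ij}\ge\gamma$. This level is processed in Step 3. Except with probability at most $e^{-L}$, some witness $z$ of the pair is a center, and then $(i,j)\in I_z\times J_z$.

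There are at most $n^2$ pairs, and only $O(L)$ levels are used (see (7) below). With high probability, none of these failures occurs.

The final answer for a pair is $[\mathbf E_\gamma]_{ij}$, where $\gamma$ is the last level that covered it, or $\gamma_0$ if none did. We must have $w_{ij}<2\gamma$, since otherwise level $2\gamma$ would have covered the pair. The answer is therefore within $\Delta$. ∎

**Proposition 2.4** *The expected running time of Algorithm 2.2 is $(|\mathbf U|+|\mathbf V|+nSH^\eta)\,L^{O(1)}$.*

**Proof:** We store sparse arrays in search trees and omit their logarithmic overhead. Step 1 costs $O(nS)$. By (6), the expected number of wedges in Step 2 is at most $4nab\rho_{\gamma_0}\le4nLS$.

Suppose that Step 3 processes at least one level. Then $ab/H\le2\min\{a,\kappa b\}$, which bounds $a$ and $b$ from above. Together with $ab>S=\kappa H^{1+\mu}$, this gives

$$\tfrac12H^\mu<b\le2H,\qquad\tfrac12\kappa H^\mu<a\le2\kappa H. \tag{7}$$

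The levels used lie between $\gamma_0>S/H\ge1$ and $2a\le4\delta^{-2}$, so there are $O(L)$ of them. Drawing the random sets and making the restricted copies costs $O(n+|\mathbf U|+|\mathbf V|)$ per level.

Fix a level $\gamma$ and an index $z$, and write $\rho=\rho_\gamma$. We show that the expected cost of processing $z$ as a center is $O(L\gamma SH^\eta)$.

*Reading and light indices.* Let $e_U$ and $e_V$ be the numbers of nonzeros read from the two matrices in (a). Since $|I_z|\le2a$ and $|J_z|\le2b$,

$$\mathrm E\,e_U\le4\rho a^2,\qquad\mathrm E\,e_V\le4\rho\kappa b^2.$$

By (7) and $\mu\ge1/2$, we have $y\ge1$ and $a^2\ge\kappa^2H/4$. Parts (a) and (b) thus cost $O(a+b+ye_U+e_V)$, and (6) gives

$$\mathrm E\,[ye_U]\le\frac{16\rho(ab)^2}{H}\le16L\gamma S,\qquad\mathrm E\,e_V\le\frac{4\kappa L\gamma SH}{a^2}\le16L\gamma S.$$

The term $a+b$ and the cost of writing the submatrix are $O(ab)$, and $ab=\gamma_0H\le\gamma S$.

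*Heavy indices.* Their number $m$ is at most $e_V/y$, so $\mathrm E\,m\le\rho\kappa H$. The dense product has shape at most $2a\times m\times2b$. Divide it into products of shape $x_1\times x_2\times x_3$, where

$$x_1=\lceil2a/\kappa\rceil,\qquad x_2=\lceil SH/(ab)\rceil,\qquad x_3=2b.$$

By (7) and $ab>S$, we have $1\le2a/\kappa\le4H$ and $1/4\le SH/(ab)\le H$. Hence each $x_s$ is $O(H)$, and

$$x_1x_2x_3=O(SH/\kappa)=O(H^{2+\mu}).$$

By Proposition 2.1, each of the small products costs $O(H^{1+2\mu+\eta})$.

There are at most $\lceil\kappa\rceil(1+m/x_2)$ small products. By (6),

$$\frac{\mathrm E\,m}{x_2}\le\frac{\rho\kappa ab}{S}\le\frac{L\kappa\gamma}{\gamma_0}.$$

The expected cost of (c) is therefore

$$O\left(\frac{L\gamma}{\gamma_0}\,\kappa^2H^{1+2\mu+\eta}\right)=O(L\gamma SH^\eta),$$

where we used $\kappa^2H^{1+2\mu}=S^2/H<S\gamma_0$.

Finally, each index is a center with probability at most $L/\gamma$, independently of $R_\gamma$. The factors of $\gamma$ cancel, and all centers of a level together have expected cost $O(nL^2SH^\eta)$. ∎

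To obtain a worst-case time bound, we abandon a run that exceeds twice the bound on its expected time, and try again at most $O(L)$ times. By a union bound, the answer is still correct with high probability.

### 2.4. General weights and chain products

**Proposition 2.5** *Let $\mathbf X,\mathbf Y$ be nonnegative matrices with dimensions at most $n$ and row sums at most $1$. Suppose that the column sums of $\mathbf X$ are at most $1$, and those of $\mathbf Y$ are at most $\kappa$, where $1\le\kappa\le\epsilon^{-2}$. With high probability, all entries of $\mathbf{XY}$ can be estimated to within $\epsilon$ in time*

$$\tilde O\left(|\mathbf X|+|\mathbf Y|+n\kappa^{1-\sigma/2}\epsilon^{-\sigma-\eta}\right).$$

**Proof:** Delete the entries of $\mathbf X$ that are at most $\epsilon/(4\kappa)$. By the bound on the column sums of $\mathbf Y$, this changes each entry of the product by at most $\epsilon/4$. Then delete the entries of $\mathbf Y$ that are at most $\epsilon/4$. By the bound on the row sums of $\mathbf X$, the change is again at most $\epsilon/4$.

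For $a=1,2,4,\ldots$, let $\mathbf X_a$ contain the remaining entries of $\mathbf X$ that lie in $(1/(2a),1/a]$. Define $\mathbf Y_b$ in the same way. There are $r=O(\log^2(4/\epsilon))$ pairs of nonempty classes. If $r=0$, we output zero.

For each pair, $\mathbf U=a\mathbf X_a$ and $\mathbf V=b\mathbf Y_b$ satisfy the conditions of Subsection 2.1. Run Algorithm 2.2 with $\delta=\epsilon/(2r)$ and divide its answer by $ab$. This estimates $\mathbf X_a\mathbf Y_b$ to within $\delta$. The sum of the $r$ estimates is within $\epsilon$ of $\mathbf{XY}$. The time bound follows from Proposition 2.4 and $H\le1/\delta$. ∎

### Bounds on additive error.

The transition matrices of a general chain can have large column sums, so Proposition 2.5 does not apply to them directly. We split their columns. The loads bound the effect of this splitting on the other factor. We also keep all intermediate estimates below the true values, which preserves the bounds on row and column sums.

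**Proposition 2.6 (Main result)** *Let $\mathbf A_1,\ldots,\mathbf A_k$ be nonnegative matrices with dimensions at most $n$ and total size $N$, and let $\kappa\ge1$. In time*

$$\tilde O\left(N+kn\,\kappa^{1-\sigma/2}(k/\epsilon)^{\sigma+\eta}\right)$$

*we can compute a matrix $\hat{\mathbf A}$, in sparse form, such that with high probability*

$$|[\hat{\mathbf A}]_{ij}-[\mathbf A]_{ij}|\le\epsilon M_i\quad\text{for all }i\text{ and all }j\text{ with }\kappa_j\le\kappa.$$

*For $\sigma=6/5$, this is the bound (2).*

**Proof:** If $\kappa>\epsilon^{-2}$, the algorithm of [5] already meets the bound. Assume $\kappa\le\epsilon^{-2}$. Restrict all matrices $\mathbf Y_t$ to the columns of load at most $\kappa$, and put $\theta=\epsilon/(3k)$.

For $t=k+1,k,\ldots,1$, we construct a nonnegative matrix $\hat{\mathbf Y}_t$ whose nonzero entries are at least $\theta$, and which satisfies

$$0\le[\mathbf Y_t-\hat{\mathbf Y}_t]_{uj}\le3\theta(k+1-t)\quad\text{for all }u,j. \tag{8}$$

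Each row of such a matrix has sum at most $1$, and hence at most $1/\theta$ nonzeros. We start with $\hat{\mathbf Y}_{k+1}=\mathbf Y_{k+1}$.

Suppose that $\hat{\mathbf Y}_{t+1}$ is available. Let $\pi_v$ be the sum of column $v$ of $\mathbf P_t$. Scan the nonzeros of this column and pack them into groups of sum at most $1$, opening a new group only when the next entry does not fit. Two consecutive groups have total sum above $1$, so there are at most $2\pi_v+1$ groups.

Form $\mathbf X$ by making each group a separate column. Form $\mathbf Y$ by taking one copy of row $v$ of $\hat{\mathbf Y}_{t+1}$ for each group of $v$. Then $\mathbf{XY}=\mathbf P_t\hat{\mathbf Y}_{t+1}$.

Since $\sum_v\pi_v\le n$, the inner dimension is at most $3n$. We have $|\mathbf X|=|\mathbf P_t|$ and $|\mathbf Y|\le3n/\theta$. The row sums of both matrices and the column sums of $\mathbf X$ are at most $1$. The sum of column $j$ of $\mathbf Y$ is at most

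$$\sum_v(2\pi_v+1)[\mathbf Y_{t+1}]_{vj}=2\sum_u[\mathbf Y_t]_{uj}+\sum_v[\mathbf Y_{t+1}]_{vj}\le2\kappa\le\theta^{-2}.$$

Proposition 2.5, with parameters $3n$, $2\kappa$ and $\theta$, therefore gives a matrix $\mathbf Z$ that is entrywise within $\theta$ of $\mathbf P_t\hat{\mathbf Y}_{t+1}$. Set

$$[\hat{\mathbf Y}_t]_{uj}=\begin{cases}[\mathbf Z]_{uj}-\theta&\text{if }[\mathbf Z]_{uj}\ge2\theta,\\0&\text{otherwise.}\end{cases}$$

The entries of $\mathbf P_t\hat{\mathbf Y}_{t+1}-\hat{\mathbf Y}_t$ lie in $[0,3\theta]$. Since $\mathbf P_t$ has row sums $1$, the entries of $\mathbf P_t(\mathbf Y_{t+1}-\hat{\mathbf Y}_{t+1})$ lie in $[0,3\theta(k-t)]$. Adding the two matrices proves (8).

We output $[\hat{\mathbf A}]_{ij}=M_i[\hat{\mathbf Y}_1]_{ij}$. The accuracy follows from (8) with $t=1$. Summing the running times and the failure probabilities of the $k$ steps completes the proof. ∎

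In the next two corollaries we take $\sigma=6/5$.

**Corollary 2.7** *For any nonnegative factors, time $\tilde O(N+kn(k/\epsilon)^{6/5+\eta})$ suffices to obtain, with high probability,*

$$|[\hat{\mathbf A}]_{ij}-[\mathbf A]_{ij}|\le\epsilon\kappa_j^{1/3}M_i\quad\text{for all }i,j.$$

**Proof:** The loads lie in $[1,(k+1)n]$. For each power of two $K$ in this range, estimate the columns with $K\le\kappa_j<2K$ by Proposition 2.6, with load bound $2K$ and accuracy $\epsilon K^{1/3}$. If this accuracy is at least $1$, output zeros instead. The time bound follows from $K^{2/5}(\epsilon K^{1/3})^{-6/5-\eta}\le\epsilon^{-6/5-\eta}$. ∎

### Bounds on relative error.

**Corollary 2.8** *For $0<p\le1$, time*

$$\tilde O\left(N+kn\min\left\{p^{-1}\epsilon^{-2},\ \kappa^{2/5}\left(\frac{k}{p\epsilon}\right)^{6/5+\eta}\right\}\right)$$

*suffices to estimate, with high probability, every entry in a column of load at most $\kappa$ to within $\epsilon\max\{[\mathbf A]_{ij},pM_i\}$.*

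**Proof:** The first term is Proposition 2.5 of [5]. The second is Proposition 2.6 above, with accuracy $p\epsilon$. ∎

For fixed $k$ and $\kappa$, the second term is the smaller one when $\epsilon$ is polynomially below $p^{1/4}$.

## 3. Dense products with arbitrary loads

When quadratic time is available, we can dispense with loads. We first sample as in [5], and then estimate the remaining error by a random projection. Projections of matrix products were studied by Sarlós [11], and sketches whose error depends on the norm of the output by Pagh [10]. The gain here comes from applying the sketch to the sampling error, whose rows have small Euclidean norm.

**Proposition 3.1** *For any nonnegative factors, the guarantee (1) can be met for all entries, with high probability, in time $\tilde O(k(n^{2+\eta}+n^{1/2}\epsilon^{-2}))$.*

**Proof:** Let $h=\lceil n^{1/2}\rceil$ and $s=\lceil8/(h\epsilon^2)\rceil$. Run $s$ independent walks from each row, in time $O(N+kns)$. Let $\mathbf F$ be the matrix of their endpoint frequencies, and put $\mathbf D=\mathbf Y_1-\mathbf F$. Summing the binomial variances gives $\sum_l\mathrm E\,[\mathbf D]_{il}^2\le1/s$ for every $i$.

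Let $\boldsymbol\Phi$ have $h$ columns and independent, uniformly random entries $\pm h^{-1/2}$. Compute

$$\mathbf Z=\mathbf F+(\mathbf P_1\cdots\mathbf P_k\boldsymbol\Phi-\mathbf F\boldsymbol\Phi)\boldsymbol\Phi^T,$$

evaluating the chain from right to left. This takes $k+2$ products with one dimension $h$ and the other two at most $n$. Each costs $O(n^{2+\eta})$ by [14].

We have $\mathbf Z-\mathbf Y_1=\mathbf D(\boldsymbol\Phi\boldsymbol\Phi^T-\mathbf I)$. The matrix in parentheses is independent of $\mathbf D$ and has zero diagonal. The other entries in any one of its columns are uncorrelated, with mean $0$ and variance $1/h$. Hence

$$\mathrm E\,[\mathbf Z-\mathbf Y_1]_{ij}^2=\frac1h\sum_{l\ne j}\mathrm E\,[\mathbf D]_{il}^2\le\frac1{hs}\le\frac{\epsilon^2}8.$$

Each entry is thus within $\epsilon$ with probability at least $7/8$. Take entrywise medians of logarithmically many independent repetitions, and multiply row $i$ by $M_i$. ∎

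## 4. Stratified sampling for online queries

The preceding algorithms share work among rows. We now consider a single nonnegative query $\mathbf q$. Write $\mathbf m=\mathbf q^T\mathbf A$ and $M=\sum_jm_j=\sum_iq_iM_i$. We may assume $M>0$, and we put $p_j=m_j/M$.

### 4.1. The algorithm

During preprocessing, we partition $[0,1)$ at each node into intervals, one for each outgoing edge, with lengths equal to the transition probabilities. Given $\mathbf q$, we add a root in layer $0$ that leads to row $i$ with probability $q_iM_i/M$.

Place $s$ tokens at the root and advance them one layer at a time by the rule of Shiraga [12]. If node $u$ holds $x_u$ tokens, its $r$th token independently draws a uniform number in $[(r-1)/x_u,r/x_u)$. It follows the edge whose interval contains that number. If $s_j$ tokens end at column $j$, the estimate of $m_j$ is $Ms_j/s$.

For a node with $g$ outgoing edges, we store the first interval that meets each of $g$ equal cells of $[0,1)$. A uniform number is then located in expected constant time. The number drawn by a randomly chosen token at the node is uniform, so the expected work at $u$ is $O(x_u)$. Preprocessing takes $O(N)$ time, setting up the root takes $O(|\mathbf q|)$, and a run takes expected time $O(ks)$.

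### 4.2. Accuracy and variance

**Proposition 4.1** *We have $\mathrm E\,s_j=sp_j$ and $\mathrm{Var}\,s_j\le\min\{sp_j,\ \kappa_j\sqrt s\}$.*

**Proof:** Fix $j$. Let $f_v$ be the probability that a walk from $v$ ends at $j$, and let $P_{uv}$ be the transition probability of an edge. The sums $\sum_vx_vf_v$, taken over successive layers, form a martingale that starts at $sp_j$ and ends at $s_j$. This gives the expectation. The variance of $s_j$ is the sum of the expected conditional variances of the steps.

Condition on the token counts in one layer. Let $\phi_{rv}$ be the probability that token $r$ at node $u$ moves to $v$, so that $\sum_r\phi_{rv}=x_uP_{uv}$. The tokens move independently, and node $u$ contributes the variance

$$V_u=\sum_r\left(\sum_v\phi_{rv}f_v^2-\Big(\sum_v\phi_{rv}f_v\Big)^2\right).$$

By the Cauchy–Schwarz inequality, $V_u\le x_u(\sum_vP_{uv}f_v^2-f_u^2)$. In expectation, the sum of these bounds over all nodes telescopes to $sp_j-sp_j^2$. This proves the first bound.

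For the second bound, $f\ge0$ implies

$$V_u\le\sum_vf_v^2\sum_r\phi_{rv}(1-\phi_{rv}).$$

For a fixed edge, at most two tokens have $0<\phi_{rv}<1$, because its interval has two endpoints. The inner sum is therefore at most $\min\{x_uP_{uv},1/2\}\le\sqrt{x_uP_{uv}}$.

Let $c_t$ be the sum of $f_v$ over layer $t$, so that $\kappa_j=c_1+\cdots+c_{k+1}$. The root contributes at most $c_1/2$. Layer $t\ge1$ contributes at most

$$\sum_{u,v}\sqrt{x_uP_{uv}}\,f_v^2\le\Big(\sum_{u,v}x_uf_v^3\Big)^{1/2}\Big(\sum_{u,v}P_{uv}f_v\Big)^{1/2}\le\sqrt{sc_{t+1}c_t}\le\sqrt s\,\frac{c_t+c_{t+1}}2.$$

The total is at most $\kappa_j\sqrt s$. ∎

**Corollary 4.2** *For $0<p\le1$, a query can be answered in the expected time (4) so that, with probability $1-1/\mathrm{poly}(n)$,*

$$|\hat m_j-m_j|\le\epsilon\max\{m_j,pM\}\quad\text{for all }j\text{ with }\kappa_j\le\kappa.$$

**Proof:** Take $s=\lceil8\min\{p^{-1}\epsilon^{-2},\kappa^{2/3}(p\epsilon)^{-4/3}\}\rceil$. By Proposition 4.1 and Chebyshev's inequality, each estimate has the stated accuracy with probability at least $7/8$. Take medians over $O(\log n)$ runs. Only columns reached in at least half of the runs need to be examined. ∎

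The case $p=1$ gives additive error $\epsilon M$ from $O(\kappa^{2/3}\epsilon^{-4/3}\log n)$ tokens.

### 4.3. A lower bound

Consider a database consisting of one matrix. An *inverted-file method* stores a separate bit string for each row, computed from that row and from shared random bits. It answers a query by adaptively reading bits of these strings. The sample lists of [5] are of this kind. The following argument is in the style of the lower bounds for distributed counting in [16].

**Proposition 4.3** *Let $\epsilon=d^{-3/2}/4$. Suppose that an inverted-file method has additive error at most $\epsilon M$, with probability at least $1-1/(16d)$, on all nonnegative $d\times2d$ matrices with loads at most $2$. Then on some input it reads at least $d^2/4=\Omega(\epsilon^{-4/3})$ bits in expectation.*

**Proof:** Let $x$ be a uniformly random $d\times d$ matrix of bits. Let row $i$ of the database have the entries $x_{ij}/d$ and $(1-x_{ij})/d$, for $1\le j\le d$. All loads are at most $2$. For $\mathbf q=\mathbf 1/d$, we have $M=1$, and the answer determines each $X_j=\sum_ix_{ij}$ to within $\sqrt d/4$. After truncation to $[0,d]$, the estimate of $X_j$ has mean squared error at most $d/16+d^2/(16d)=d/8$.

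Let $\Pi$ consist of the method's random bits and the bits it reads. Given the random bits, each bit read constrains only one row. The rows are therefore independent given $\Pi$. With $g_{ij}=\mathrm E[x_{ij}\mid\Pi]-1/2$, we obtain

$$\frac d8\ge\mathrm E\,\mathrm{Var}(X_j\mid\Pi)=\sum_i\left(\frac14-\mathrm E\,g_{ij}^2\right).$$

Thus $\sum_{ij}\mathrm E\,g_{ij}^2\ge d^2/8$. The expected number of bits read is at least the mutual information $I(x;\Pi)$. Independence of the $x_{ij}$ and Pinsker's inequality give

$$I(x;\Pi)\ge\sum_{ij}I(x_{ij};\Pi)\ge2\sum_{ij}\mathrm E\,g_{ij}^2\ge d^2/4.\qquad∎$$

## 5. Real-valued matrix products

We separate positive and negative contributions, as Cohen and Lewis do. Write $\mathbf A_t=\mathbf A_t^+-\mathbf A_t^-$ for the decomposition into positive and negative parts, and let $\bar{\mathbf A}_t=\mathbf A_t^++\mathbf A_t^-$.

**Proposition 5.1** *Propositions 2.6 and 3.1 and Corollary 2.7 hold for real-valued factors, with $M_i$ and $\kappa_j$ computed from $\bar{\mathbf A}_1,\ldots,\bar{\mathbf A}_k$.*

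**Proof:** Replace each factor by the nonnegative matrix

$$\begin{pmatrix}\mathbf A_t^+&\mathbf A_t^-\\\mathbf A_t^-&\mathbf A_t^+\end{pmatrix}.$$

By induction, the product of the new factors $t,\ldots,k$ has the same block form. Its two distinct blocks have difference $\mathbf A_t\cdots\mathbf A_k$ and sum $\bar{\mathbf A}_t\cdots\bar{\mathbf A}_k$. Consequently, both copies of a node have the same row sum as in the chain of absolute values, and both copies of a column have the same load as in that chain. Estimate the new product with accuracy $\epsilon/2$ and subtract its two upper blocks. ∎

## 6. Discussion

For a fixed number of factors and bounded loads, the best exponent of $1/\epsilon$ for estimating the whole product lies between $1$ and $6/5$. For a single online query to an inverted file, it is $4/3$.

The results leave several cases of the Cohen–Lewis bounds unimproved:

- The bound (2) grows faster with $k$ than theirs, so random walks remain preferable for very long chains.
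- It gives nothing new for columns of load above $\epsilon^{-2}$. At most $(k+1)\epsilon^2n$ columns are of this kind, but they may hold most of the weight. Proposition 3.1 covers them only when quadratic time is acceptable.
- The relative-error bound is unchanged for $\epsilon\ge p^{1/4}$. For constant $\epsilon$ and $k$, it already matches the possible size of the output up to logarithmic factors.

We have not run experiments. The bounds of Sections 2 and 3 rely on fast rectangular multiplication and are asymptotic. The method of Section 4 changes only how the random numbers for the walks are drawn, and it never increases the variance of a score.

## References

[1] A. Abboud, K. Bringmann, S. Khoury, and O. Zamir. Hardness of approximation in P via short cycle removal: Cycle detection, distance oracles, and beyond. In *Proc. 54th ACM Symposium on Theory of Computing*, 2022.

[2] S. Apers, A. Cornelissen, and S. Wang. Randomized and quantum approximate matrix multiplication. arXiv:2510.08509, 2025.

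[3] K. Bringmann, N. Fischer, and V. Nakos. Robustifying sparse matrix multiplication. arXiv:2607.01427, 2026.

[4] T. M. Chan, V. Vassilevska Williams, and Y. Xu. Fredman's trick meets dominance product: Fine-grained complexity of unweighted APSP, 3SUM counting, and more. In *Proc. 55th ACM Symposium on Theory of Computing*, 2023.

[5] E. Cohen and D. D. Lewis. Approximating matrix multiplication for pattern recognition tasks. *Journal of Algorithms*, 30(2):211–252, 1999. Proposition numbers refer to the version of January 9, 1997.

[6] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM Journal on Computing*, 36(1):132–157, 2006.

[7] F. Le Gall and F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. In *Proc. 29th ACM-SIAM Symposium on Discrete Algorithms*, 2018.

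[8] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23:171–185, 1983.

[9] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, October 2026.

[10] R. Pagh. Compressed matrix multiplication. *ACM Transactions on Computation Theory*, 5(3), 2013.

[11] T. Sarlós. Improved approximation algorithms for large matrices via random projections. In *Proc. 47th IEEE Symposium on Foundations of Computer Science*, 2006.

[12] T. Shiraga. Discrepancy analysis of a new randomized diffusion algorithm. arXiv:1802.06532, 2018.

[13] J. Tětek. Approximate triangle counting via sampling and fast matrix multiplication. arXiv:2104.08501, 2021.

[14] P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

[15] H. Wang, Z. Wei, J. Gan, S. Wang, and Z. Huang. Personalized PageRank to a target node, revisited. In *Proc. 26th ACM SIGKDD Conference on Knowledge Discovery and Data Mining*, 2020.

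[16] D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. In *Proc. 44th ACM Symposium on Theory of Computing*, 2012.

[17] R. Yuster and U. Zwick. Fast sparse matrix multiplication. *ACM Transactions on Algorithms*, 1(1):2–13, 2005.
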